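\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\begin{center}
\Large
{\bf The Error of Direct Sampling by Sequential Maximum Likelihood:
A Sharp Rate and a Dichotomy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\small

{\bf Abstract.}
Mano proposed to sample from the conditional distribution of a
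log-affine model by using the MLE (maximum likelihood estimator) in
place of the UMVUE (uniformly minimum variance unbiased estimator) in
a sequential algorithm. He proved that, among graphical models, the
two estimators agree exactly for the decomposable ones. We determine
the effect of this replacement for every log-affine model. With $n$
counts and sufficient statistics away from the boundary, the total
variation error is $\sigma\log n/\sqrt{8\pi n}+O(n^{-1/2})$, where
$\sigma$ is an explicit function of the fitted probabilities. One
adjustment of the input removes the leading term. If $\sigma$ vanishes
on a set of positive measure, then the model is an iterated urn
scheme, the two estimators agree, and the algorithm is exact for every
$n$. Thus the error is either identically zero or of order
$\log n/\sqrt n$ in almost every direction.

\normalsize

\section{Introduction}
\label{sect:intr}

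Suppose that $n$ independent observations are classified into the
cells $[m]:=\{1,\ldots,m\}$. We study the distribution of the counts
given the sufficient statistics of a model of the following kind.

\begin{definition}
Let $A\in\Z^{d\times m}$ have columns $a_1,\ldots,a_m$, with
$(1,\ldots,1)\in{\rm rowspan}(A)$, and let $x\in\R^m_{>0}$ be a vector
of weights. The {\it log-affine model} $(A,x)$ is the closure of the
set of probability vectors of the form $p_j=x_je^{\xi\cdot a_j}$,
$\xi\in\R^d$.
\end{definition}

Only the row span of $A$ matters, so we may assume $\Z A=\Z^d$. Let
$\deg$ be the linear form with $\deg a_j=1$ for all $j$, and let $\N$
include zero. Given sufficient statistics $b\in\N A$ with $\deg b=n$,
the counts have the distribution
\[
 P_b(u)=\frac1{Z(b)}\frac{x^u}{u!},\qquad
 Z(b):=\sum_{v\in\N^m,\,Av=b}\frac{x^v}{v!},
\]
on the fiber $\{u\in\N^m:Au=b\}$. Here $x^u=\prod_jx_j^{u_j}$,
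$u!=\prod_ju_j!$, and $Z=0$ outside $\N A$.

The usual way to simulate $P_b$ is a Metropolis chain built from a
Markov basis \cite{DS98}. The direct sampling algorithm of
\cite{Man17,MT21} gives independent exact samples instead. It removes
one count at a time. When the remaining statistics are $\beta$, it
chooses cell $j$ with probability $\tilde\mu_j(\beta)/\deg\beta$, where
\[
 \tilde\mu_j(\beta):=x_j\frac{Z(\beta-a_j)}{Z(\beta)}.
\]
Mano \cite{Man25} observed that $\tilde\mu$ is the UMVUE of the
expected counts, and proposed to replace it by the MLE $\hat\mu$,
which is much easier to compute. We write $Q_b$ for the law of the
resulting sample. His main theorem \cite[Theorem~2.9]{Man25}, which
builds on \cite{GMS06}, says that an undirected discrete graphical
model (with $x=1$) satisfies $\hat\mu=\tilde\mu$ if and only if it is
decomposable. In that case $Q_b=P_b$.

Two questions remain. The first is how far $Q_b$ is from $P_b$ in all
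other cases, which are the cases the algorithm was designed for. No
bound is given in \cite{Man25}, and Remark~2.16 there explains the
obstacle: however large $n$ is, every run ends with small tables, to
which the asymptotic theory of the MLE does not apply. The second is
which models outside the graphical class are sampled exactly. A
rational MLE is not enough, as our running example shows.

\begin{example}[Hardy--Weinberg model]\label{exam:HW}
Let
\[
 A=\begin{pmatrix}1&1&1\\0&1&2\end{pmatrix},\qquad x=(1,2,1).
\]
For $b=(n,2n\theta)^\top$, the MLE is
$\hat\mu=n((1-\theta)^2,2\theta(1-\theta),\theta^2)$, a rational
function of $b$. At $b=(1,1)^\top$ we have $\hat\mu=(1/4,1/2,1/4)$,
whereas $\tilde\mu=(0,1,0)$.
\end{example}

We answer both questions for arbitrary $(A,x)$.
Theorem~\ref{theo:rate} states that
\begin{equation}\label{rate}
 \|Q_b-P_b\|_{\rm TV}:=\frac12\sum_u|Q_b(u)-P_b(u)|
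 =\frac{\sigma(b/n)}{\sqrt{8\pi}}\,\frac{\log n}{\sqrt n}
 +O\Big(\frac1{\sqrt n}\Big)
\end{equation}
when $b/n$ stays away from the boundary of the convex hull of the
$a_j$. The number $\sigma$ is computed from a single fit of the model.
In particular, the algorithm is asymptotically exact for every model.
Corollary~\ref{coro:corr} reduces the error to $O(n^{-1/2})$ by
changing $x$ once, before sampling starts.

Theorem~\ref{theo:main} states that there is no intermediate class of
models. If the leading term of \eqref{rate} vanishes on a set of
directions of positive measure, then $\hat\mu=\tilde\mu$ for all
sample sizes. This happens precisely for the models obtained from one
cell by repeating a simple splitting operation. The theorem extends
Mano's criterion to all log-affine models, and it draws the conclusion
from a first-order asymptotic hypothesis in place of exact equality.

Several earlier works are close to ours. Haberman \cite{Hab74} and
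Takayama, Kuriki and Takemura \cite{TKT18} studied the normal
approximation of $P_b$ and the agreement of $\tilde\mu$ and $\hat\mu$
to leading order. Our expansion of their ratio is a standard
saddlepoint calculation \cite{Dan54}, and its first term corresponds
to the classical bias of fitted values \cite{CM91}. Broniatowski and
Caron \cite{BC14} approximated a conditioned random walk by adaptive
exponential tilting. They treat the first $k$ steps with
$n-k\to\infty$, while \eqref{rate} concerns the counts of a complete
run.

On the algebraic side, rational MLEs have the product form found by
Huh \cite{Huh14} and Duarte, Marigliano and Sturmfels \cite{DMS21}.
Families of toric models with rational MLE have been built from staged
trees \cite{DDPS21} and toric fiber products \cite{AKK20,CHP24,DL26}.
Our splitting operation is a special toric fiber product, and the
polytopes it produces are Nakajima polytopes (see \cite{DHZ01}). So
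the construction and its MLE are familiar. The contribution of
Theorem~\ref{theo:main} is the converse, whose proof does not assume
that the MLE is rational.

Section~\ref{sect:algo} describes the algorithm and proves the two
theorems. Section~\ref{sect:exam} applies them to contingency tables,
and Section~\ref{sect:disc} discusses their scope. The saddlepoint
calculation is in the Appendix.

\section{Algorithm}
\label{sect:algo}

Let $\cC$ be the interior of ${\rm Cone}(A):=A\R^m_{\ge0}$, and put
$\Omega:=\{\beta\in\cC:\deg\beta=1\}$. We use the following standard
facts (see \cite[Chapter~4]{Lau96}). For $\beta\in{\rm Cone}(A)$, the
MLE $\hat\mu(\beta)$ is the unique solution of $A\mu=\beta$ that is a
non-negative multiple of a point of the model. On $\cC$ it has the form
\[
 \hat\mu_j(\beta)=x_je^{\xi(\beta)\cdot a_j},
\]
where $\xi:\cC\to\R^d$ is a real analytic diffeomorphism. In general,
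$\hat\mu_j(\beta)>0$ if and only if $a_j$ lies in the smallest face of
the cone containing $\beta$. In particular, $\hat\mu_j(\beta)>0$
whenever $\beta-a_j\in{\rm Cone}(A)$.

\begin{algorithm}[\cite{Man25}, with restarts]\label{algo}~
\begin{itemize}
\item[] Input: A model $(A,x)$ and $b\in\N A$ with $\deg b=n\ge1$.
\item[] Step 1: Start a {\it run} with $\beta=b$ and $u=0$.
\item[] Step 2: Draw $j$ with probability $\hat\mu_j(\beta)/\deg\beta$.
 Subtract $a_j$ from $\beta$ and add one to $u_j$.
\item[] Step 3: If $\beta\notin{\rm Cone}(A)$, go to Step~1. If
 $\beta=0$, output $u$. Otherwise go to Step~2.
\end{itemize}
\end{algorithm}

The law of the output is $Q_b$.

\begin{remark}
Failed runs are also discarded in the experiments of \cite{Man25},
where they are attributed to numerical error. They can occur in exact
arithmetic as well. In Example~\ref{exam:HW} with $b=(1,1)^\top$, a
run leaves the cone with probability $1/2$. Thus Propositions~2.5
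and~2.15 of \cite{Man25} need an additional hypothesis, and we do not
use them.
\end{remark}

\subsection{The UMVUE and the MLE in large samples}

For $\beta\in\cC$, define
\[
 \Sigma:=\sum_j\hat\mu_ja_ja_j^\top,\qquad
 K(v,v^*):=v^\top\Sigma^{-1}v^*,
\]
and
\[
 h_j:=K(a_j,a_j),\qquad
 r_j:=h_j-\sum_k\hat\mu_kh_kK(a_k,a_j).
\]
Thus $r=r(\beta)$ is the residual of the least squares regression of
$h$ on the rows of $A$, with weights $\hat\mu$. It is homogeneous of
degree $-1$ in $\beta$, and it vanishes if and only if
$h\in{\rm rowspan}(A)$. The constant in \eqref{rate} is
\[
 \sigma(\beta):=\Big\{\sum_j\hat\mu_j(\beta)r_j(\beta)^2\Big\}^{1/2},
 \qquad\beta\in\Omega.
\]

Write $\partial_v$ for the derivative with respect to $\beta$ in the
direction $v$. The Jacobian of $\xi$ is $\Sigma^{-1}$, so
$\partial_v\hat\mu_j=\hat\mu_jK(a_j,v)$. It follows that
\begin{equation}\label{ident}
 r_j=h_j-\partial_{a_j}\log\det\Sigma,\qquad
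 \sum_j\hat\mu_jr_ja_j=0,\qquad
 \sum_j\hat\mu_j\,\partial_vr_j=0.
\end{equation}
The second identity is the normal equation of the regression, and it
implies $\sum_j\hat\mu_jr_j=0$. Differentiating this sum and using the
second identity again gives the third.

\begin{lemma}\label{lemm:saddle}
Let $x$ range over a compact subset of $\R^m_{>0}$. Let $\beta\in\Z^d$
have degree $k$, with $\beta/k$ in a compact subset of $\Omega$. For
large $k$, the points $\beta$ and $\beta-a_j$ belong to $\N A$, and,
uniformly,
\[
 \lambda_j(\beta):=\log\frac{\hat\mu_j(\beta)}{\tilde\mu_j(\beta)}
 =\frac12r_j(\beta)+r^{(2)}_j(\beta)+O(k^{-3}),
\]
where $r_j^{(2)}$ is smooth in $(\beta,x)$ and homogeneous of degree
$-2$ in $\beta$.
\end{lemma}

The proof is in the Appendix.

\subsection{The error of the approximate algorithm}

Fix $A$ and compact sets $\mathcal K\subset\Omega$ and
$\mathcal X\subset\R^m_{>0}$. In this subsection $x\in\mathcal X$,
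$\bar b:=b/n\in\mathcal K$, and $n$ is large. The positive constants
$c,C$ may change from line to line. They, and the constants in
$O(\cdot)$, depend only on $A,\mathcal K,\mathcal X$. We write
$\|\cdot\|$ for the maximum norm and $\ee_j$ for the unit vectors, and
put
\[
 p:=\hat\mu(\bar b),\qquad \rho:=r(\bar b),\qquad
 \text{so that}\quad p\cdot\rho=0.
\]

Record a successful run as a word $\omega=(j_1,\ldots,j_n)$, in the
{\it reverse} of the order in which the letters were drawn. For any
word, let $N_k$ be the vector of counts of its first $k$ letters, and
set
\[
 S_k:=AN_k,\qquad
 W_k:=\prod_{l\le k}\frac{\hat\mu_{j_l}(S_l)}{\tilde\mu_{j_l}(S_l)}>0.
\]
Since $\prod_{l\le n}\tilde\mu_{j_l}(S_l)=x^{N_n}/Z(S_n)$, a run
produces a given word with $S_n=b$ with probability
$W_nx^{N_n}/(n!Z(b))$. Let $\Prb_u$ be the uniform law on words with
counts $u$. Summing over these words gives
\begin{equation}\label{weight}
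 Q_b(u)=\frac{P_b(u)w(u)}{\sum_vP_b(v)w(v)},\qquad w(u):=\E_u[W_n],
\end{equation}
and the denominator is the probability that a run succeeds. Note that
$w(u)$ is defined for every $u\in\N^m$ with sum $n$, whether or not
$Au=b$.

Let $\Prb_p$ be the law of independent letters with distribution $p$.
Given $S_k=\beta$, a word of length $k$ has probability
$x^{N_k}/(k!Z(\beta))$ under $\Prb_p$. Hence $\E_p[W_k\mid S_k=\beta]$
is the success probability of a run started at $\beta$, and
\begin{equation}\label{sub}
 \E_p[W_k\mid S_k]\le1.
\end{equation}
This inequality controls the steps to which Lemma~\ref{lemm:saddle}
does not apply.

Choose $\delta>0$ such that the closed $\delta$-neighborhood of
$\mathcal K$ in $\{\deg=1\}$ lies in $\Omega$. Choose an integer
$k_0\ge3$ such that, for $k>k_0$, Lemma~\ref{lemm:saddle} applies on
this neighborhood, and $\|v-kp\|\le k^{2/3}+1$ implies
$\|Av/k-\bar b\|\le\delta$.

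\begin{lemma}\label{lemm:tail}
For $k>k_0$ and $s\ge0$,
\[
 \E_p\big[W_k1\{\|N_k-kp\|>s\sqrt k\}\big]
 \le Ck^C\big(e^{-cs^2}+e^{-c\sqrt k}\big).
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the largest $t\le k$ such that $t=k_0$ or
$\|S_t/t-\bar b\|>\delta$. For $\tau<l\le k$ we have
$|\lambda_{j_l}(S_l)|\le C/l$, so $W_k\le k^CW_\tau$. We split the
expectation according to the value $t$ of $\tau$.

If $t>k_0\sqrt k$, then \eqref{sub} and Hoeffding's inequality give
\[
 \E_p[W_t1\{\tau=t\}]\le\Prb_p(\|S_t/t-\bar b\|>\delta)\le Ce^{-ct}.
\]
If $t\le k_0\sqrt k$, the event in the statement implies
$\|N_k-N_t-(k-t)p\|>(s-k_0)\sqrt k$. The latter event is independent
of $W_t$ and has probability at most $Ce^{-cs^2}$, while
$\E_p[W_t]\le1$. Summing over $t$ completes the proof.
\end{proof}

Call $u\in\N^m$ {\it central} if its sum is $n$ and
$\|u-np\|\le\sqrt n\log n$. For $\gamma\in\{1/2,1\}$, let $T_\gamma$
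be the largest $k\le n$ such that $k=k_0$ or
$\|N_k-kp\|>\gamma k^{2/3}$. A word with central counts has
$T_\gamma<n$. If $f\in\R^m$ is bounded and $p\cdot f=0$, then
$\sum_{i\le l}f_{j_i}=f\cdot(N_l-lp)=O(l^{2/3})$ for $l\ge T_\gamma$.
Summation by parts therefore gives
\begin{equation}\label{abel}
 \sum_{l=k+1}^n\frac{f_{j_l}}{l^\alpha}=O(k^{2/3-\alpha}),
 \qquad k\ge T_\gamma,\quad\alpha=1,2.
\end{equation}

\begin{lemma}\label{lemm:bound}
If $u$ is central, then $w(u)\ge c$ and $\E_u[T_\gamma W_n]\le C$.
\end{lemma}

\begin{proof}
Write $T=T_\gamma$. For $l>T$, Lemma~\ref{lemm:saddle} gives
$\lambda_{j_l}(S_l)=\rho_{j_l}/(2l)+O(l^{-4/3})$. By \eqref{abel},
\begin{equation}\label{comp}
 cW_T\le W_n\le CW_T.
\end{equation}
For $k>k_0$, let $D_k$ be the event $\|N_k-kp\|>\gamma k^{2/3}$.
Lemma~\ref{lemm:tail} and Hoeffding's inequality show that
\begin{equation}\label{bad}
 \E_p[(1+W_k)1_{D_k}]\le Ce^{-ck^{1/3}}.
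\end{equation}

Consider the density of the first $k$ letters under $\Prb_u$ with
respect to $\Prb_p$. For $k\le n^{1/3}$ it is at most
\[
 \Big(\max_j\frac{u_j}{(n-k)p_j}\Big)^k
 \le(1+Cn^{-1/2}\log n)^k\le C.
\]
For every $k$ it is at most $1/\Prb_p(N_n=u)\le e^{C\log^2n}$, by
Stirling's formula. When $k>n^{1/3}$, this factor is absorbed by
decreasing $c$ in \eqref{bad}. So \eqref{bad} also holds with $\E_u$
in place of $\E_p$.

For each fixed $k$, the weight $W_k$ is bounded above and away from
zero, because there are finitely many words of length $k$ and
$\mathcal X$ is compact. Since $\{T=k\}\subset D_k$ for $k>k_0$, we
obtain $\E_u[TW_n]\le C+C\sum_kke^{-ck^{1/3}}\le C$. We also obtain a
constant $k_1$ with $\Prb_u(T\le k_1)\ge1/2$. On this event
$W_n\ge c$ by \eqref{comp}.
\end{proof}

The next lemma is the source of the logarithm. Changing the letter in
position $k$ changes $\log W_n$ by an amount of order $1/k$, and we
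average over the position.

\begin{lemma}\label{lemm:incr}
If $u$ and $u'=u+\ee_i-\ee_j$ are central, then
\[
 \log\frac{w(u')}{w(u)}=\frac{\log n}{2n}(\rho_i-\rho_j)+O(1/n).
\]
\end{lemma}

\begin{proof}
Take a uniform word with counts $u-\ee_j$ and an independent uniform
position $\nu\in[n]$. Insert $j$ at position $\nu$ to get $\omega$,
and insert $i$ there to get $\omega'$. These words have laws $\Prb_u$
and $\Prb_{u'}$. Given $\omega$, the position $\nu$ is uniform on the
$u_j\ge cn$ occurrences of $j$. Given $\omega'$, it is uniform on the
$u_i'\ge cn$ occurrences of $i$.

Write $W=W_n(\omega)$, $W'=W_n(\omega')$ and $T=T_1(\omega)$. The
counts of corresponding prefixes differ by at most one, so
$T\le T_{1/2}(\omega')$. Lemma~\ref{lemm:bound} gives
\begin{equation}\label{early}
 \E[(W+W')1\{\nu\le T\}]
 \le\frac{\E_u[T_1W_n]}{u_j}+\frac{\E_{u'}[T_{1/2}W_n]}{u'_i}=O(1/n).
\end{equation}

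Now suppose $\nu>T$, and put $\Delta=a_i-a_j$ and
$\eta=\partial_\Delta r(\bar b)$. The factors of $W$ and $W'$ with
$l<\nu$ agree. For $l\ge\nu$ we have $S_l/l=\bar b+O(l^{-1/3})$, and
Lemma~\ref{lemm:saddle} gives
\begin{align*}
 \lambda_i(S_\nu+\Delta)-\lambda_j(S_\nu)
 &=\frac{\rho_i-\rho_j}{2\nu}+O(\nu^{-4/3}),\\
 \lambda_{j_l}(S_l+\Delta)-\lambda_{j_l}(S_l)
 &=\frac{\eta_{j_l}}{2l^2}+O(l^{-7/3}),\qquad l>\nu.
\end{align*}
The last identity in \eqref{ident} says that $p\cdot\eta=0$. Hence, by
\eqref{abel}, the second line sums to $O(\nu^{-4/3})$, and
\[
 W'-W=W\Big\{\frac{\rho_i-\rho_j}{2\nu}+O(\nu^{-4/3})\Big\}
 \qquad\text{on }\{\nu>T\}.
\]
We have $\E[\nu^{-4/3}\mid\omega]\le C/n$. By \eqref{abel} with
$f=\ee_j-p_j(1,\ldots,1)$,
\[
 \E\Big[\frac{1\{\nu>T\}}\nu\Bigm|\omega\Big]
 =\frac1{u_j}\sum_{l>T}\frac{1\{j_l=j\}}l
 =\frac{p_j\log(n/T)+O(1)}{u_j}=\frac{\log n+O(T)}n.
\]
Combining these estimates with \eqref{early} and $\E[TW]\le C$, we get
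\[
 w(u')-w(u)=w(u)\frac{\log n}{2n}(\rho_i-\rho_j)+O(1/n).
\]
Divide by $w(u)\ge c$ and take logarithms.
\end{proof}

\begin{theorem}\label{theo:rate}
For every configuration matrix $A$, uniformly over $x\in\mathcal X$
and $b\in\N A$ with $b/n\in\mathcal K$,
\[
 \|Q_b-P_b\|_{\rm TV}
 =\frac{\sigma(b/n)}{\sqrt{8\pi}}\,\frac{\log n}{\sqrt n}+O(n^{-1/2})
 \qquad\text{as }n=\deg b\to\infty.
\]
Moreover, the expected number of runs in Algorithm~\ref{algo} is
bounded.
\end{theorem}

\begin{proof}
Put $z=(u-np)/\sqrt n$, and fix a central $u^*$ with $\|u^*-np\|\le1$.
Any central $u$ is reached from $u^*$ by $O(1+\sqrt n\|z\|)$ moves
$\ee_i-\ee_j$ along which every coordinate is monotone. All the
intermediate vectors are then central. We add up
Lemma~\ref{lemm:incr} and exponentiate, using $\|z\|\le\log n$, to get
\begin{equation}\label{wexp}
 \frac{w(u)}{w(u^*)}=1+\frac{\log n}{2\sqrt n}\,\rho\cdot z
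 +O\Big(\frac{1+\|z\|}{\sqrt n}\Big).
\end{equation}
By \eqref{llt} in the Appendix, $\Prb_p(S_n=b)\ge cn^{-d/2}$. Thus
Lemma~\ref{lemm:tail} with $k=n$, together with Hoeffding's
inequality, gives
\begin{equation}\label{far}
 \sum_{u:\,\|z\|>(\log n)/2}P_b(u)\{1+w(u)\}\le Ce^{-c\log^2n}.
\end{equation}

For central $u$ in the fiber, Stirling's formula shows that $P_b(u)$
is proportional to
\[
 \exp\Big(-\sum_j\frac{z_j^2}{2p_j}\Big)\{1+O(n^{-1/2}\log^3n)\}.
\]
The corresponding $z$ are the points with $\|z\|\le\log n$ of a
translate, inside $\ker A$, of the lattice
$n^{-1/2}(\ker A\cap\Z^m)$. Let $z_\infty$ be the Gaussian vector on
$\ker A$ whose density is proportional to the exponential above.
Comparing Riemann sums with integrals, we find that the
$P_b$-expectations of $\rho\cdot z$, $|\rho\cdot z|$ and $\|z\|$
differ from those for $z_\infty$ by $O(n^{-1/2}\log^3n)$.

By \eqref{ident}, the vector $(p_j\rho_j)_j$ lies in $\ker A$. It
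represents the form $z\mapsto\rho\cdot z$ in the inner product
$\sum_jz_jz_j'/p_j$. Hence $\rho\cdot z_\infty$ is centered normal with
variance $\sum_jp_j\rho_j^2=\sigma(\bar b)^2$.

It follows from \eqref{wexp} and \eqref{far} that the success
probability of a run is $w(u^*)\{1+O(n^{-1/2})\}\ge c$. This proves
the last assertion. By \eqref{weight}, it also shows that for central
$u$ in the fiber
\begin{equation}\label{dens}
 \frac{Q_b(u)}{P_b(u)}=1+\frac{\log n}{2\sqrt n}\,\rho\cdot z
 +O\Big(\frac{1+\|z\|}{\sqrt n}\Big).
\end{equation}
Therefore
$\|Q_b-P_b\|_{\rm TV}=\frac{\log n}{4\sqrt n}\E|\rho\cdot z_\infty|
+O(n^{-1/2})$, and $\E|\rho\cdot z_\infty|=\sigma(\bar b)\sqrt{2/\pi}$.
\end{proof}

The leading term in \eqref{dens} has the same form as a change of $x$,
so it can be cancelled in advance.

\begin{corollary}\label{coro:corr}
Let $Q_b'$ be the output law of Algorithm~\ref{algo} run with the
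weights
\[
 x_j':=x_j\exp\Big\{-\frac{\log n}{2n}\,r_j(b/n)\Big\}.
\]
Then $\|Q_b'-P_b\|_{\rm TV}=O(n^{-1/2})$, uniformly as in
Theorem~\ref{theo:rate}.
\end{corollary}

\begin{proof}
Primes refer to $x'$, which stays in a compact set. Both $p'-p$ and
$\rho'-\rho$ are $O(n^{-1}\log n)$, so $z'-z=O(n^{-1/2}\log n)$. The
ratio $P_b'(u)/P_b(u)$ is proportional to
$\exp\{-(\log n)\rho\cdot z/(2\sqrt n)\}$. Multiplying it by
\eqref{dens} for $x'$, we obtain
\[
 Q_b'(u)/P_b(u)=\alpha_n\{1+O((1+\|z\|)/\sqrt n)\},
 \qquad\|z\|\le\tfrac23\log n,
\]
with $\alpha_n$ independent of $u$. By \eqref{far}, the other $u$ have
mass $O(1/n)$ under both $P_b$ and $Q_b'$. Summing over $u$ gives
$\alpha_n=1+O(n^{-1/2})$, and the claim follows.
\end{proof}

\begin{example}[Hardy--Weinberg model, cont.]
Write the value $0$, $1$ or $2$ of an observation as $Y_1+Y_2$, with
$Y_1,Y_2$ independent Bernoulli variables of mean $\theta$. Then
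\[
 h=1+\frac{(Y_1+Y_2-2\theta)^2}{2\theta(1-\theta)},\qquad
 r=\frac{(Y_1-\theta)(Y_2-\theta)}{\theta(1-\theta)}.
\]
So $\sigma=1$, and the error is $\log n/\sqrt{8\pi n}+O(n^{-1/2})$ for
every $\theta\in(0,1)$.
\end{example}

\subsection{Urn models}

Merging equal columns of $A$ and adding their weights leaves $Z$,
$\xi$, $\Sigma$ and $\sigma$ unchanged. Both estimators divide the
value for a merged cell in proportion to the weights. We therefore
assume in the proofs below that the columns are distinct.

It is convenient to drop coordinates. A {\it configuration} is a
finite set $A$ that spans a real vector space $X$ and lies in a
hyperplane $\deg=1$. Linearly isomorphic configurations are
identified. Cells are indexed by the points $a\in A$, and $\xi(\beta)$
is a linear form on $X$.

\begin{definition}
Let $A'\subset X'$ be a configuration, let $L\ne0$ be a linear form
with $L(A')\subset\{0,1\}$, and let $q\ge2$. The {\it splitting} of
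$A'$ along $L$ into $q$ parts is
\begin{align*}
 X&=\{(\beta',y)\in X'\times\R^q:y_1+\cdots+y_q=L(\beta')\},\\
 A&=\{(a',y)\in X:a'\in A',\ y\in\N^q\}.
\end{align*}
An {\it urn configuration} is one obtained from a single point by
finitely many splittings. A log-affine model is an {\it urn model} if,
after equal columns are merged, $A$ is an urn configuration and
$\log x\in{\rm rowspan}(A)$.
\end{definition}

The last condition means that we may take $x=1$. To sample given
$(\beta',y)$, one can then sample from $A'$ and let the $L(\beta')$
individuals in the cells with $L=1$ draw, without replacement, from an
urn holding $y_s$ balls of color $s$. We regard $y_1,\ldots,y_q$ and
all linear forms on $X'$ as linear forms on $X$. A prime on a vector
denotes its projection to $X'$. The open cone of $A$ consists of the
points of $X$ with $\beta'\in\cC'$ and all $y_s>0$.

\begin{lemma}\label{lemm:urn}
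Let $A$ be an urn configuration and $x=1$.
\begin{itemize}
\item[(i)] $\hat\mu=\tilde\mu$ on $\N A$.
\item[(ii)] There are a unique finite set $H$ of non-zero linear forms
with values in $\{0,1\}$ on $A$, and unique non-zero integers
$c_\ell$, such that on $\cC$
\begin{equation}\label{horn}
 e^{\xi(\beta)\cdot v}=\prod_{\ell\in H}\ell(\beta)^{c_\ell\ell(v)},
 \qquad
 K(v,v^*)=\sum_{\ell\in H}c_\ell\frac{\ell(v)\ell(v^*)}{\ell(\beta)}
\end{equation}
for $v,v^*\in X$. The set $H$ spans the dual of $X$. With the
convention $c_\ell=0$ for $\ell\notin H$, a splitting introduces the
forms $y_s$ with $c_{y_s}=1$, lowers $c_L$ by one, and changes no
other exponent.
\item[(iii)] Adding a linearly independent point to $A$ gives an urn
configuration.
\item[(iv)] If $|A|\ge2$, then $A$ is a splitting of an urn
configuration $A'$ along a form $L$ such that $A'$ is a point or
$c_L\ne0$.
\end{itemize}
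\end{lemma}

\begin{proof}
For a point, (i) and (ii) hold with $H=\{\deg\}$ and $c_{\deg}=1$. For
a splitting and $\beta=(\beta',y)\in\N A$, counting the assignments of
colors gives
\[
 Z(\beta)=Z'(\beta')\frac{L(\beta')!}{y_1!\cdots y_q!}.
\]
Hence the UMVUE satisfies
\[
 \mu_{(a',0)}(\beta)=\mu'_{a'}(\beta'),\qquad
 \mu_{(a',\ee_s)}(\beta)=\mu'_{a'}(\beta')\frac{y_s}{L(\beta')},
\]
where the last expression is zero if $L(\beta')=0$. The MLE satisfies
the same recursion on the whole cone, because the right-hand sides
form a multiple of a point of the model and have sufficient statistics
$\beta$. This proves (i), the first formula in \eqref{horn}, and the
rule for the exponents. Differentiation gives the second formula.

Distinct non-zero forms with values in $\{0,1\}$ on $A$ are not
proportional. So their reciprocals are linearly independent, and so
are the squares of their reciprocals. This gives uniqueness. The set
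$H$ spans the dual because $K$ is positive definite.

For (iii), first split the initial point into two. Then carry out the
construction of $A$ on one of the two points, extending each form by
zero on the other.

For (iv), take a construction with the fewest splittings. Suppose that
it has at least two, and that $c_L=0$ after the last one. Then $L$ had
exponent one before it. The first splitting is along $\deg$ and lowers
its exponent to zero, so $L$ must be a coordinate created by an
earlier splitting. Replace this coordinate by $y_1+\cdots+y_q$ in that
splitting and in all subsequent forms. This constructs $A$ without the
last splitting, a contradiction.
\end{proof}

\subsection{Models for which the leading error vanishes}

The identity $r\equiv0$ says that, for every value of the parameter
$\xi$, the function $a\mapsto K(a,a)$ on $A$ is the restriction of a
linear form. We first examine this condition near a facet. For the
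general behavior of exponential families near the boundary, see
\cite{Mat15}.

\begin{lemma}\label{lemm:facet}
Suppose that $r\equiv0$ and $\dim X\ge2$. Let $A_0$ be the set of
points of $A$ on a facet of the cone, and let $X_0$ be its span. Then
we can write $X=X_0\times\R$ so that
\[
 A=(A_0\times\{0\})\cup(B\times\{1\}),
\]
and the model on $A_0$ also satisfies $r\equiv0$.

Let $\xi_0$ and $K_0$ refer to this model at a point $\beta$ of its
open cone. Let $\psi$ be the linear form that agrees with $K_0(a,a)$
on $A_0$, and put $F(\beta):=\sum_{a\in B}x_ae^{\xi_0(\beta)\cdot a}$,
where $x_a$ is the weight of $(a,1)$. Then
\begin{equation}\label{sphere}
 K_0(a,a)-\psi(a)-2\,\partial_a\log F
 \quad\text{does not depend on }a\in B.
\end{equation}
\end{lemma}

\begin{proof}
Write the points of $A$ as $(a,t)$ with $a\in X_0$ and $t\ge0$, scaled
so that the least positive $t$ is one. Let $B=\{a:(a,1)\in A\}$, and
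let $\zeta$ be the mean of $B$ with weights $x_ae^{\xi_0\cdot a}$.
Take $\xi=(\xi_0,\log\varepsilon)$. As $\varepsilon\to0$, the blocks
of $\Sigma$ satisfy
\[
 \Sigma_{11}\to\Sigma_0,\qquad
 \Sigma_{12}=\varepsilon F\zeta+o(\varepsilon),\qquad
 \Sigma_{22}=\varepsilon F+o(\varepsilon).
\]
Inverting with the Schur complement of $\Sigma_{22}$ gives
\[
 K((a,t),(a,t))=\frac{t^2}{\Sigma_{22}}+K_0(a-t\zeta,a-t\zeta)+o(1).
\]
The restrictions of linear forms make up a closed subspace of $\R^A$.
Multiplying by $\Sigma_{22}$ and passing to the limit, we see that
$t^2$ belongs to it. Since $t^2$ vanishes on $A_0$, it is a multiple
of $t$ on $A$. Hence $t\in\{0,1\}$.

Now subtract $t/\Sigma_{22}$ and pass to the limit again. The function
$K_0(a-t\zeta,a-t\zeta)$ on $A$ must equal $\psi(a)+\alpha t$ for some
linear form $\psi$ and number $\alpha$. For $t=0$, this says that
$r\equiv0$ on $A_0$. For $t=1$, it gives \eqref{sphere}, because
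$\partial_a\log F=K_0(a,\zeta)$.
\end{proof}

When $A_0$ is an urn configuration, \eqref{sphere} will give the
hypotheses of the next lemma. Its conclusion supplies a direction in
which the whole of $A$ is split.

\begin{lemma}\label{lemm:key}
Let $A\subset X$ be an urn configuration, with $H$ and $c_\ell$ as in
\eqref{horn}. Let $B\subset X$ be a finite set of at least two points
on which $\deg$ is constant, and let $V$ be the span of $B-B$. Suppose
that numbers $x_a>0$, $a\in B$, and affine functions
$\tilde\ell=\ell-\kappa_\ell$, $\ell\in H$, $\kappa_\ell\in\R$,
satisfy the following.
\begin{itemize}
\item[(B1)] On $B$, each $\tilde\ell$ is constant or takes exactly two
values, whose sum is one.
\item[(B2)] The function
$G(\beta):=\sum_{a\in B}x_a\prod_{\ell\in H}
\ell(\beta)^{c_\ell\tilde\ell(a)}$
satisfies $\partial_vG=0$ on $\cC$ for all $v\in V$.
\end{itemize}
Then there are $v_0\in V$ and $\ell_+,\ell_-\in H$ such that
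\[
 c_{\ell_\pm}=1,\qquad\tilde\ell_\pm(B)=\{0,1\},\qquad
 \ell_\pm(v_0)=\pm1,
\]
and $\ell(v_0)=0$ for all other $\ell\in H$.
\end{lemma}

\begin{proof}
We use induction on $\dim X$. There is no such $B$ if $\dim X=1$.
Otherwise, write $A$ as a splitting as in Lemma~\ref{lemm:urn}(iv). If
$\ell$ is constant on $B$, then it vanishes on $V$, and the value of
$\kappa_\ell$ affects neither the hypotheses nor the conclusion. For
such $\ell$ we arrange that $\tilde\ell=0$ on $B$.

We first show that each $\tilde y_s$ takes values in $\{0,1\}$ on $B$.
If it is not constant, choose $v\in V$ with $y_s(v)=1$. Choose $\beta$
with $\beta'\in\cC'$, with $y_s=0$, and with the other coordinates of
$y$ positive. As $t\downarrow0$, the function $G(\beta+tv)$ has the
exact order $t^{\min_B\tilde y_s}$. It is constant by (B2), so the
minimum is zero. By (B1), the other value is one.

Thus $\tilde y(a)$ is the indicator of a set $I(a)\subset[q]$, and
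$|I(a)|-L(a)$ is constant on $B$. Put $B_I=\{a\in B:I(a)=I\}$,
$H^\circ=H\setminus\{y_1,\ldots,y_q\}$ and $y^I=\prod_{s\in I}y_s$.
Then $G=\sum_Iy^IG_I(\beta')$, where, by Lemma~\ref{lemm:urn}(ii),
\begin{equation}\label{GI}
 G_I=\sum_{a\in B_I}x_a\prod_{\ell\in H^\circ}
 \ell(\beta')^{c_\ell\tilde\ell(a)}
 =\frac{M(\beta')}{L(\beta')^{|I|}}
 \sum_{a\in B_I}x_ae^{\xi'(\beta')\cdot a'}.
\end{equation}
Here $M$ is a positive function that does not depend on $I$. Let $E$
be the kernel of the projection $X\to X'$.

\smallskip
{\it Case 1: $V\cap E$ contains a vector $v\ne0$.}
Put $y=L(\beta')\theta$, where $\theta$ is a positive probability
vector. By \eqref{GI}, the equation $\partial_vG=0$ becomes
\[
 \sum_{a\in B}x_ae^{\xi'\cdot a'}
 \sum_{s\in I(a)}y_s(v)\,\theta^{I(a)\setminus\{s\}}=0.
\]
Here $\xi'$ ranges over the whole dual of $X'$, independently of
$\theta$. So the terms with any fixed $a'$ sum to zero. They all have
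the same degree in $\theta$, so their sum is the zero polynomial.

Choose $s$ with $y_s(v)\ne0$. Then $y_s$ is not constant on $B$, and
$s\in I(a)$ for some $a$. The term indexed by $(a,s)$ must cancel
against a different term $(a^*,s^*)$, where $a^*$ has the same
projection as $a$ and $I(a^*)\setminus\{s^*\}=I(a)\setminus\{s\}$.
Necessarily $s^*\ne s$, and $a-a^*=(0,\ee_s-\ee_{s^*})$. We take
$v_0=a-a^*$, $\ell_+=y_s$ and $\ell_-=y_{s^*}$.

\smallskip
{\it Case 2: $V\cap E=0$.}
Since $\deg$ vanishes on $V\ne0$, the configuration $A'$ is not a
point. Hence $c_L\ne0$ and $H^\circ=H'\cup\{L\}$. Let $V'$ be the
projection of $V$. Choose a linear section
$\beta'\mapsto(\beta',\varphi(\beta'))$ of $X\to X'$ that maps $V'$
onto $V$. Put $k=\max_{a\in B}|I(a)|$. We claim that
\begin{equation}\label{top}
 \partial_{v'}G_I=0\qquad\text{for }v'\in V'\text{ and }|I|=k.
\end{equation}

Substitute $y=\varphi(\beta')+z$, where $z_1+\cdots+z_q=0$. For fixed
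$z$, the function $\sum_I(\varphi(\beta')+z)^IG_I(\beta')$ is
annihilated by $\partial_{v'}$. Indeed, at each $\beta'\in\cC'$ the
derivative is a polynomial in $z$, and by (B2) it vanishes on an open
subset of the hyperplane. Its part of degree $k$ shows that
$\sum_{|I|=k}z^I\partial_{v'}G_I$ vanishes on the hyperplane. This
polynomial has degree at most one in each $z_s$, so it is a scalar
multiple of $z_1+\cdots+z_q$.

If \eqref{top} fails, it follows that $k=1$, that $B_{\{1\}}$ and
$B_{\{2\}}$ are non-empty, and that
$\partial_{v'}G_{\{1\}}=\partial_{v'}G_{\{2\}}$ on $\cC'$ for all
$v'\in V'$. The function $\varphi_1(a')-\tilde y_1(a)$ is constant on
$B$. So, by \eqref{GI}, adding $t\varphi_1$ to $\xi'$ multiplies
$G_{\{1\}}/G_{\{2\}}$ by $e^t$. Consequently $G_{\{1\}}=G_{\{2\}}$ at
some $\beta'\in\cC'$. At that point
\[
 0=\partial_{v'}\log\frac{G_{\{1\}}}{G_{\{2\}}}
 =K'(v',\zeta_1-\zeta_2),\qquad v'\in V',
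\]
where $\zeta_s$ is a weighted mean of the projection of $B_{\{s\}}$.
But $\zeta_1-\zeta_2$ belongs to $V'$, and it is non-zero because
$\varphi_1(\zeta_1-\zeta_2)=1$. This contradicts the positive
definiteness of $K'$ and proves \eqref{top}.

Next suppose that every $B_I$ with $|I|=k$ has at most one point. If
$B_I=\{a\}$ is such a set, then \eqref{top} reads
\[
 \sum_{\ell\in H^\circ}
 c_\ell\tilde\ell(a)\frac{\ell(v')}{\ell(\beta')}=0,\qquad v'\in V'.
\]
By the independence of the functions $1/\ell$, we get
$\tilde\ell(a)=0$ for all $\ell\in H^\circ$. In particular
$\tilde L(a)=0$. But $a$ maximizes $L$ on $B$, and the larger of two
numbers with sum one is positive. So $L$ is constant on $B$, and every
$a\in B$ has $|I(a)|=k$. The same argument then applies to every
$a\in B$, so all forms in $H'$ are constant on $B$. Since they span
the dual of $X'$, we get $V'=0$, a contradiction.

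Hence some $B_I$ with $|I|=k$ has at least two points. The forms $y_s$
and $L$ are constant on it. Its projection satisfies (B1) for $A'$. It
satisfies (B2) by \eqref{top}, because the function in (B2) differs
from $G_I$ only by a power of $L$. The induction hypothesis gives a
vector $v_0'$ and forms $\ell_\pm\in H'$. We have $L(v_0')=0$, so
$\ell_\pm\ne L$, and their exponents for $A$ are still one. By (B1),
$\tilde\ell_\pm(B)=\tilde\ell_\pm(B_I)=\{0,1\}$. The vector
$v_0=(v_0',0)$ lies in the span of $B_I-B_I$ and has the required
properties.
\end{proof}

\begin{theorem}\label{theo:main}
For any log-affine model, the following are equivalent.
\begin{itemize}
\item[(a)] The UMVUE and the MLE agree at every $b\in\N A$.
\item[(b)] Algorithm~\ref{algo} is exact, that is, $Q_b=P_b$, for
every input $b$.
\item[(c)] $\sigma$ vanishes on a subset of $\Omega$ of positive
$(d-1)$-dimensional measure.
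\item[(d)] The model is an urn model.
\end{itemize}
For every other model, and almost every $\bar b\in\Omega$, the
following holds as $n\to\infty$ with $b/n\to\bar b$: the difference
$\hat\mu(b)-\tilde\mu(b)$ has a non-zero limit, and
$(\sqrt n/\log n)\|Q_b-P_b\|_{\rm TV}$ has a positive limit.
\end{theorem}

\begin{proof}
Lemma~\ref{lemm:urn}(i) shows that (d) implies (a). Under (a) we have
$w=1$ in \eqref{weight}, which gives (b). Under (b),
Theorem~\ref{theo:rate} shows that $\sigma$ vanishes at the rational
points of $\Omega$, and (c) follows by continuity. If (c) fails, then
$\sigma(\bar b)>0$ for almost every $\bar b$. The last assertion then
follows from Theorem~\ref{theo:rate} and from Lemma~\ref{lemm:saddle},
which gives
$\hat\mu_j(b)-\tilde\mu_j(b)\to\hat\mu_j(\bar b)r_j(\bar b)/2$.

It remains to derive (d) from (c). The function $\sigma^2$ is real
analytic on the connected set $\Omega$, so (c) and homogeneity give
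$r\equiv0$. We show by induction on $\dim X$ that $r\equiv0$ implies
(d). If $\dim X=1$, then $A$ is a point.

Let $\dim X\ge2$, and apply Lemma~\ref{lemm:facet} to any facet. By
induction, the model on $A_0$ is an urn model. After subtracting a
linear form from $\log x$, we may assume $x=1$ on $A_0$. If $|B|=1$,
then $A$ is an urn configuration by Lemma~\ref{lemm:urn}(iii), and
$\log x$ is linear on $A$. So assume $|B|\ge2$. Note that $\deg$ is
constant on $B$.

Let $H$ and $c_\ell$ refer to $A_0$. Since $\ell^2=\ell$ on $A_0$,
\eqref{horn} gives $\psi=\sum_\ell c_\ell\ell/\ell(\beta)$. For
$a,a^*\in B$ and $v=a-a^*$, condition \eqref{sphere} becomes
\begin{equation}\label{grad}
 \partial_v\log F=\sum_{\ell\in H}\frac{c_\ell\ell(v)}{\ell(\beta)}
 \cdot\frac{\ell(a)+\ell(a^*)-1}2.
\end{equation}
Take two such pairs, with differences $v_1$ and $v_2$, and compare
$\partial_{v_1}\partial_{v_2}\log F$ with
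$\partial_{v_2}\partial_{v_1}\log F$. The functions $1/\ell^2$ are
linearly independent. Hence $\{\ell(a)+\ell(a^*)-1\}/2$ has the same
value $\kappa_\ell$ for all pairs with $\ell(a)\ne\ell(a^*)$. If
$\ell$ is constant on $B$, choose $\kappa_\ell$ arbitrarily. Three
distinct values of $\ell$ would give different sums, so (B1) holds.
Moreover, \eqref{grad} says that
$G=F\prod_\ell\ell^{-c_\ell\kappa_\ell}$ satisfies (B2).

Let $v_0$ and $\ell_\pm$ be given by Lemma~\ref{lemm:key}. By
\eqref{horn}, $e^{\xi_0\cdot v_0}=\ell_+(\beta)/\ell_-(\beta)$. The
equation $\partial_{v_0}G=0$ is therefore equivalent to
\[
 \sum_{a\in B:\,\tilde\ell_+(a)=1}x_ae^{\xi_0\cdot a}
 =\sum_{a\in B:\,\tilde\ell_-(a)=1}x_ae^{\xi_0\cdot(a+v_0)}
 \qquad\text{for all }\xi_0.
\]
The function
$\sum_{a\in A_0}\prod_\ell\ell(\beta)^{c_\ell\ell(a)}=\deg\beta$ is
also annihilated by $\partial_{v_0}$. So the same identity holds with
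$A_0$ and $\ell_\pm$ in place of $B$ and $\tilde\ell_\pm$.

Extend $\ell_\pm$ to $X$ by
$\ell_\pm(a,t)=\ell_\pm(a)-\kappa_{\ell_\pm}t$. These forms take
values in $\{0,1\}$ on $A$. By the independence of exponentials,
translation by $v_0$ is a bijection from $A\cap\{\ell_-=1\}$ onto
$A\cap\{\ell_+=1\}$, and it preserves the weights. Since
$\ell_+(v_0)=1$, the first set is contained in
$A^*:=A\cap\{\ell_+=0\}$. Thus
\[
 A=A^*\cup\{a+v_0:a\in A^*,\ \ell_-(a)=1\}.
\]
The set $A^*\cup\{v_0\}$ spans $X$, so $A^*$ spans $\ker\ell_+$ and is
the set of points on a facet. The display shows that $A$ is the
splitting of $A^*$ along $\ell_-$ into two parts. By
Lemma~\ref{lemm:facet} and induction, $A^*$ is an urn configuration,
and $\log x$ agrees on $A^*$ with a linear form. Extend this form by
zero on $v_0$. The extension agrees with $\log x$ on $A$, which proves
(d).
\end{proof}

\section{Contingency tables}
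\label{sect:exam}

\subsection{Two-way tables}

A two-way table with structural zeros defines a bipartite graph. Its
vertices are the rows and columns, and its edges are the allowed
cells. The graph is {\it doubly chordal} if every cycle of length at
least six has at least two chords. Example~2.12 of \cite{Man25} treats
the $3\times3$ table with one structural zero. We can now treat every
pattern and all weights.

\begin{corollary}
Let $A$ give the row and column sums of a two-way table with
structural zeros. The conditions of Theorem~\ref{theo:main} hold if
and only if the graph is doubly chordal and
$\log x\in{\rm rowspan}(A)$.
\end{corollary}

\begin{proof}
An urn model has a rational MLE by \eqref{horn}. Coons and Sullivant
\cite{CS21} proved that, for $x=1$, the MLE is rational if and only if
the graph is doubly chordal. This gives necessity.

Conversely, by a theorem of Bandelt and Mulder \cite{BM86}, a
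connected doubly chordal bipartite graph (equivalently, a bipartite
distance-hereditary graph) can be built from an edge by adding pendant
vertices and twins. Here a twin is a new vertex with the same
neighbors as an existing one. A pendant vertex, or the first edge of a
new component, adds a linearly independent column, so
Lemma~\ref{lemm:urn}(iii) applies. A twin is a splitting along the
corresponding row or column sum.
\end{proof}

\begin{example}[$2\times2$ table with a given odds ratio]
Let $p_{ij}$ be the fitted probabilities and $s=\sum_{i,j}1/p_{ij}$.
The kernel of $A$ is spanned by $v=(1,-1,-1,1)$. We have
$h_{ij}=1/p_{ij}-1/(sp_{ij}^2)$ and
$r_{ij}=(v\cdot h)v_{ij}/(sp_{ij})$, so
\[
 \sigma=\frac2{s^{3/2}}
 \Big|\frac1{p_{11}p_{22}}-\frac1{p_{12}p_{21}}\Big|.
\]
If the odds ratio is not one, the error has order $\log n/\sqrt n$ for
all positive marginal proportions.
\end{example}

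\subsection{Hierarchical models}

Consider a hierarchical model in which every variable has at least two
levels and a main effect.

\begin{corollary}\label{coro:hier}
For the matrix $A$ of a hierarchical model, the conditions of
Theorem~\ref{theo:main} hold if and only if the model is a
decomposable graphical model and $\log x\in{\rm rowspan}(A)$.
\end{corollary}

\begin{proof}
Theorem~\ref{theo:main} reduces the question to $x=1$, and
\cite[Theorem~2.9]{Man25} settles the graphical case. If the model is
not graphical, there is a set $D$ of at least three variables that is
not an interaction of the model, although all its proper subsets are.
Restrict the variables in $D$ to two levels and the others to one
level. The remaining cells form a face, and (a) passes to faces. The
kernel of the matrix of this face is spanned by one vector with
$2^{|D|}\ge8$ non-zero entries.

On the other hand, an urn configuration with a non-zero kernel has a
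kernel vector with four non-zero entries. Indeed, splitting a single
cell preserves linear independence. Splitting two or more cells
creates a parallelogram, and a copy of it survives all later
splittings. So the face is not an urn configuration, and (a) fails.
\end{proof}

\begin{example}[No-three-way interaction model]
By Corollary~\ref{coro:hier}, the error for this model has order
$\log n/\sqrt n$ in almost every direction. The experiments in
\cite[Section~3.2]{Man25} use uniform margins. There, permutations of
the levels preserve the fit and act transitively on the cells. So $h$
is constant and $\sigma=0$. These margins belong to the exceptional
null set on which the error is $O(n^{-1/2})$.
\end{example}

\section{Discussion}
\label{sect:disc}

Theorem~\ref{theo:rate} justifies the use of the MLE in direct
sampling for any fixed log-affine model, and it quantifies the cost. A
step with $k$ remaining counts has a bias of order $1/k$. These biases
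add up to a shift of order $\log n$, against fluctuations of order
$\sqrt n$. One weighted regression gives the direction of the shift,
the leading constant of the error, and the correction in
Corollary~\ref{coro:corr}. By Theorem~\ref{theo:main}, the only models
without this shift are those for which there is no error at all.

The error estimates assume that $A$ is fixed, that $b/n$ stays away
from the boundary, and that each MLE is computed exactly. They do not
cover sparse tables of growing size or the effect of stopping
iterative scaling early. We also do not claim that the bound
$O(n^{-1/2})$ for the corrected algorithm is sharp.

\section*{Appendix}

We prove Lemma~\ref{lemm:saddle}. Put
$g(\beta)=\xi(\beta)\cdot\beta-\deg\beta$. This is the Legendre
transform of $\sum_jx_je^{\xi\cdot a_j}$, so its gradient is $\xi$ and
its Hessian is $K$. Let $p=\hat\mu(\beta/k)$, and let $Y_j$ be
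independent Poisson variables with means $kp_j$. Fourier inversion
gives
\begin{align*}
 e^{g(\beta)}Z(\beta)&=\Prb(AY=\beta)\\
 &=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}
 \exp\Big\{k\sum_jp_j(e^{i\phi\cdot a_j}-1-i\phi\cdot a_j)\Big\}d\phi.
\end{align*}
Since $\Z A=\Z^d$, the real part of the exponent is at most
$-ck\|\phi\|^2$ on the domain of integration. Put $\phi=t/\sqrt k$.
The region $\|t\|>k^{1/20}$ contributes less than any power of $1/k$.
On the remaining region, Taylor's formula writes the integrand as
\[
 e^{-t^\top\Sigma(\beta/k)t/2}
 \Big\{1+\sum_{\nu=1}^5k^{-\nu/2}\pi_\nu(t,p)
 +O\big(k^{-3}(1+\|t\|^{18})\big)\Big\},
\]
where $\pi_\nu$ is a polynomial that has the parity of $\nu$ in $t$.
The odd terms integrate to zero. Therefore $Z(\beta)>0$ for large $k$,
and
\begin{equation}\label{llt}
 g(\beta)+\log Z(\beta)
 =-\frac12\log\det\{2\pi\Sigma(\beta)\}+g_1(\beta)+g_2(\beta)+O(k^{-3}),
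\end{equation}
where $g_\nu$ is smooth in $(\beta,x)$ and homogeneous of degree
$-\nu$ in $\beta$. All estimates are uniform on the given compact
sets. In particular,
$\Prb_p(S_k=\beta)\ge\Prb(AY=\beta)\ge ck^{-d/2}$.

After enlarging the compact set slightly, \eqref{llt} also applies to
$\beta-a_j$. Substitute both expansions in
\[
 \lambda_j(\beta)=\xi(\beta)\cdot a_j+\log Z(\beta)-\log Z(\beta-a_j),
\]
and expand around $\beta$. The terms of degree zero cancel. The terms
of degree $-1$ are
$\frac12K(a_j,a_j)-\frac12\partial_{a_j}\log\det\Sigma=\frac12r_j$, by
\eqref{ident}. The terms of degree $-2$ are
\[
 r_j^{(2)}=-\frac16\partial_{a_j}^3g
 +\frac14\partial_{a_j}^2\log\det\Sigma+\partial_{a_j}g_1,
\]
and the remainder is $O(k^{-3})$. \qed

\end{document}
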